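# The Computational Price of Heavy Tails in Safe Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe online convex optimization (SOCO) asks for low regret without ever violating linear constraints that are unknown and observed with noise. We study how much computation this takes when the losses are fixed in advance and the noise, which may depend on the history, has a known bound on its $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$. First, if the player may make $Q$ first-order queries to revealed losses, the optimal regret over $T$ rounds in dimension $d$ is

$$\tilde\Theta\Big(d\cdot\min\{d,\log Q\}^{-\frac{1-\epsilon}{2(1+\epsilon)}}\cdot T^{\frac1{1+\epsilon}}\Big),$$

provided that $Q$ exceeds a fixed polynomial and $T$ lies between a polynomial and an exponential in $d$. Thus polynomially many queries give the best possible regret exactly when $\epsilon=1$. Second, a gap remains without oracles. For every rational $\epsilon<1$ and every $\eta>0$, no polynomial-time player is safe with regret $d^{(3+\epsilon)/4-\eta}T^{1/(1+\epsilon)}$ unless $\mathsf{NP}=\mathsf{RP}$. This holds even with one constraint and one loss whose program is given in advance. Unlimited computation attains the strictly smaller dimension exponent $(1+3\epsilon)/(2+2\epsilon)$.

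## Introduction

In online convex optimization (OCO), a player repeatedly picks a point $x_t$ of a convex set $\mathcal X\subseteq\mathbb R^d$ and pays a convex loss $c_t(x_t)$. Performance is measured by the regret

$$R(T)=\sum_{t=1}^Tc_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tc_t(x).$$

Extra computation buys nothing here. Online gradient descent (OGD) reads one gradient per round and already has the optimal $O(\sqrt T)$ regret (Zinkevich 2003).

In safe OCO (SOCO), the set $\mathcal X$ is cut out by unknown linear constraints. The player sees their noisy values at its own decisions and must never violate them. For sub-Gaussian noise, Chaudhary and Kalathil (2022) obtained $\tilde O(T^{2/3})$ regret. Hutchinson, Chen, and Alizadeh (2025) improved this to $\tilde O(d\sqrt T)$ with an inefficient algorithm and to $\tilde O(d^{3/2}\sqrt T)$ with an efficient one. Yang et al. (2025) introduced the heavy-tailed problem, in which only a $(1+\epsilon)$-th moment is bounded, and obtained $\tilde O(T^{(1+\epsilon)/(1+2\epsilon)})$ regret by replacing least squares with robust estimators.

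This suggests that heavy tails are purely a statistical difficulty, to be handled by a better estimator. We show that they also create a computational one. Up to logarithms, we prove the following bounds on $R(T)/T^{1/(1+\epsilon)}$.

| Player | Upper bound | Lower bound |
|---|---|---|
| Unlimited computation | $d^{\frac{1+3\epsilon}{2+2\epsilon}}$ | the same |
| $Q$ queries, $k=\min\{d,\log Q\}$ | $d\,k^{-\frac{1-\epsilon}{2+2\epsilon}}$ | the same |
| Polynomial time, $\epsilon=1$ | $d$ | the same |
| Polynomial time, rational $\epsilon<1$ | $d$ | $d^{\frac{3+\epsilon}4-\eta}$, unless $\mathsf{NP}=\mathsf{RP}$ |

The upper bounds assume losses fixed in advance, use at least polynomially many queries, and measure time in real arithmetic operations. The earlier algorithms tolerate adaptively chosen losses, and we make no claim about that case. The lower bounds need $T$ to be at least a polynomial and at most an exponential in $d$. They use history-dependent noise, which the model of Yang et al. (2025) permits.

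The exponent $(3+\epsilon)/4$ exceeds the statistical exponent by $(1-\epsilon)^2/(4+4\epsilon)$, so the gap is polynomial for every $\epsilon<1$. It rests on a worst-case assumption and needs no average-case conjecture.

## Related Work

This section reviews the closest results and identifies the ideas that we borrow.

### Safe Online Optimization

Chaudhary and Kalathil (2022) and Yang et al. (2025) explore near a baseline and then run OGD on an estimated safe set. Hutchinson, Chen, and Alizadeh (2025) instead scale proposals toward the baseline, combine OGD experts with Hedge, and restart when a determinant doubles. We use these three devices. Our safety margin is different, since it is computed from past losses and not from a confidence ellipsoid.

### Heavy Tails and Computation

For heavy-tailed linear bandits, Shao et al. (2018) obtained $\tilde O(dT^{1/(1+\epsilon)})$ regret. Tajdini, Scarlett, and Jamieson (2025) reduced the dimension factor to $d^{(1+3\epsilon)/(2+2\epsilon)}$ through experimental design. These two rates reappear as the endpoints of our trade-off.

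For sub-Gaussian linear bandits, Gopalan (2026) attains $O(d\sqrt T)$ regret with a linear optimization oracle. He freezes estimates within stages, compares the noise with Gaussian perturbations in convex order, and cancels terms across stages. Our upper bound shares this outline. It must additionally handle heavy tails, changing convex losses, and safety in every round.

Our lower bounds hide a mean in rare outliers, as in Bubeck, Cesa-Bianchi, and Lugosi (2013). Hiding a spike on a ball is classical in oracle lower bounds for the diameter (Brieden et al. 2001). Kumar and Sivakumar (1999) encoded NP witnesses with list-decodable codes. We combine such an encoding with moment matching and Lindeberg's replacement method, so that the observations can be simulated without the witness.

## Preliminaries

### Notations

Let $p=1+\epsilon$ and $a=\epsilon/(1+\epsilon)\in(0,1/2]$, so that $1/p=1-a$. We write $\mathbb B$ for a Euclidean unit ball, $\|x\|_V=\sqrt{x^\top Vx}$, and $\mathrm{clip}(y,\tau)$ for the projection of $y$ onto $[-\tau,\tau]$. The letter $C$ denotes constants that may change between occurrences.

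### Problem Setting

The safe set is $\mathcal X=\{x\in\mathbb B:\theta_i^\top x\le1,\ \forall i\in[m]\}$, where the $\theta_i$ are unknown. In round $t$ the player chooses $x_t\in\mathbb B$ and observes $y_t\in\mathbb R^m$. A run is *safe* if every $x_t$ lies in $\mathcal X$. From round $t$ on, the player may *query* $c_t$ at a point to obtain its value and a subgradient. Queries return no constraint observations. The player knows $T$, $\epsilon$, and a number $\sigma\ge1$.

**Assumption 1.** *The losses are fixed before play and convex on $\mathcal X$. The returned subgradients have norm at most $1$, and $c_t(0)=0$.*

**Assumption 2.** *For every $i\in[m]$, $\|\theta_i\|\le\sigma$.*

**Assumption 3.** *Given the player's random seed, the past, and $x_t$, the coordinate $y_t(i)$ has mean $\theta_i^\top x_t$ and $p$-th absolute moment at most $\sigma^p$.*

For losses fixed in advance, the setting of Yang et al. (2025) reduces to this one. In their notation, move $x^s$ to the origin, shrink space by $2L$, divide constraint $i$ by its slack at $x^s$, and replace $c_t$ by $(c_t-c_t(x^s))/(2LG)$. One may then take $\sigma=\max\{1,(2LL_\theta+c^{1/p})/\Delta^s\}$.

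### OGD and Hedge

We use two standard algorithms with decreasing step sizes, whose guarantees hold after any number $n$ of rounds. OGD on $\mathbb B$ with subgradients bounded by $\Gamma$ has regret at most $3\Gamma\sqrt n$ (Hazan 2016, Theorem 3.1). For $N\ge2$ experts with losses in $[-\Gamma,\Gamma]$, the mixture chosen by Hedge has regret at most $4\Gamma\sqrt{n\log N}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.3).

## Main Results

We first present an algorithm, then show that it uses its queries optimally, and finally remove the oracle from the lower bound.

### Our Algorithm Based on Simulated Noise

The algorithm works in stages of doubling length. Each stage has a convex *scaling function* $\rho$ on $\mathbb B$. A proposal $z$ is played as $z/\rho(z)$ and is charged the surrogate loss

$$f_t(z)=\rho(z)\big(c_t(z/\rho(z))+2\big).$$

Many copies of OGD run on linear tilts of these losses. Some tilts cover the bias of a truncated estimator, and the others simulate its random error. Together they certify that the estimation error can be large only at points of large surrogate loss. That loss therefore serves as the safety margin of the next stage. A comparator that receives a large margin has already paid for it by performing badly.

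Fix $k\in[d]$ and $\delta\in(0,1)$. Let

$$\ell=\log(10^4m\sigma dT^4/\delta),\qquad \mathcal E(n)=C_0\sigma^2\ell^2d\,k^{a-1/2}n^{1-a},$$

where $C_0\ge1$ is the absolute constant of Lemma 2. Let $n_1$ be the least positive integer with $\mathcal E(n_1)\le n_1$. Then $n_1\ge k$. If $n_1>T$, the algorithm always plays $0$. Otherwise, a stage of length $n$ uses

$$\lambda=k^{2a}n^{1-2a},\quad \nu=\frac{\sigma^2\lambda}k,\quad \tau=\sqrt{\frac{\nu n}k},\quad \beta=9\ell\sqrt{\nu d},\quad \Gamma=160\sigma\ell\sqrt{\frac dk}.$$

Split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of these groups, with $|\mathcal N|\le d5^k$. Then

$$\max_{u\in\mathcal N}u^\top z\ge\|z\|/\sqrt{8d/k}\qquad\text{for all }z.\tag{1}$$

**Algorithm 1: Safe Optimization with Simulated Noise (SOSN)**

Start with $\rho\equiv\sigma$ and $n=n_1$. Within a stage, number the rounds from $1$ and let $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. Stop after $T$ rounds in total.

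1. Begin an epoch $e$ after $t_0$ rounds of the stage. Set $V=V_{t_0}$ and, for $s\le t_0$, set $\tau_s=\tau/\max\{1,\sqrt{n/d}\,\|x_s\|_{V^{-1}}\}$.
2. Form the *net tilts* $\phi=\beta V^{-1/2}u$ for $u\in\mathcal N$.
3. Draw $\lceil \exp(\ell)\rceil$ independent *simulated tilts*
$$\phi=V^{-1}\sum_{s\le t_0}x_sZ_s,\qquad Z_s=\pm2\min\{\sqrt{\nu/U_s},\,2\tau_s\},\tag{2}$$
with independent fair signs and uniform $U_s\in(0,1)$. Replace a draw by $0$ if $\|\phi\|_V>\beta$.
4. For each tilt, start OGD on $\mathbb B$ with losses $f_t(z)-16\phi^\top z$ and iterates $z_t^\phi$. Start Hedge over the tilts, charging each tilt the loss of its own OGD.
5. In each round, sample $\phi_t$ from Hedge, set $z_t=z_t^{\phi_t}$, and play $x_t=z_t/\rho(z_t)$. End the epoch when $\det V_t>2\det V$ or the stage ends.
6. With $n_e$ the length of the epoch, record
$$\mu_e=\min_\phi\sum_{t\in e}\big(f_t(z_t^\phi)-16\phi^\top z_t^\phi\big)-3\Gamma\sqrt{n_e}-1,\qquad \hat\theta_{e,i}=V^{-1}\sum_{s\le t_0}x_s\,\mathrm{clip}(y_s(i),\tau_s).$$
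Return to step 1 if the stage has rounds left.
7. Set $\mu=\sum_e\mu_e$, $\bar\theta_i=\sum_e\frac{n_e}n\hat\theta_{e,i}$, and
$$w(z)=\frac1{8n}\Big(\sum_tf_t(z)-\mu\Big),\qquad \rho^+(z)=\max\Big\{1,\ \max_i\bar\theta_i^\top z+w(z)\Big\}.$$
Begin the next stage with $\rho^+$ and length $2n$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, all decisions and queries of SOSN lie in $\mathcal X$, and*

$$R(T)\le C\sigma^3\ell^2\,d\,k^{a-1/2}\,T^{1-a}.$$

*SOSN makes at most $5^k\,\mathrm{poly}(d,m,T,\sigma,1/\delta)$ queries. For $k=1$, it also uses polynomially many real arithmetic operations.*

**Remark.** The choice $k=1$ gives $\tilde O(dT^{1/(1+\epsilon)})$, and $k=d$ gives $\tilde O(d^{(1+3\epsilon)/(2+2\epsilon)}T^{1/(1+\epsilon)})$. Both have a smaller exponent of $T$ than the bound of Yang et al. (2025).

### A Matching Lower Bound on Queries

Call an instance *basic* if it satisfies Assumptions 1–3 with $m=1$ and $\sigma=8$ and has the same loss in every round.

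**Theorem 2.** *Let $\epsilon\in(0,1]$, $d^{1/a^2}\le T\le\frac1{40}\exp(d/10^4)$, $Q\le\infty$, and $k=\min\{d,\log(Q+T)\}$. For every randomized player that makes at most $Q$ queries, there is a basic instance on which, with probability at least $3/4$, the run is unsafe or*

$$R(T)\ge\frac{d\,k^{a-1/2}\,T^{1-a}}{C\sqrt{\log T}}.$$

*This holds even if the loss may be queried anywhere and at any time.*

**Remark.** Theorems 1 and 2 match up to logarithms once $Q$ exceeds the square of the polynomial in Theorem 1. For $\epsilon<1$, reading one gradient per round is therefore polynomially worse than knowing the whole loss. Standard OCO has no such separation.

### Hardness without Oracles

Now the loss is given before play as a program. For any accuracy $\iota$, the program returns the value within $\iota$ and an $\iota$-subgradient, in time polynomial in $d$, the length of the query point, and $\log(1/\iota)$. The player is a randomized Turing machine that may inspect the program, and the observations are integers.

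**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$, a number $\eta>0$, and an integer $A\ge1/a^2$. Suppose that for all large $d$, on every such basic instance with $T=d^A$, some fixed polynomial-time player is safe and has*

$$R(T)\le d^{\frac{3+\epsilon}4-\eta}\,T^{\frac1{1+\epsilon}}$$

*with probability at least $1/2$. Then $\mathsf{NP}=\mathsf{RP}$.*

**Remark.** If the constraint were known, each of these instances would be a convex program solvable in polynomial time. The hardness comes from learning the constraint through heavy-tailed noise.

## Analysis

In this section we prove the three theorems in order.

### Proof of Theorem 1

If $n_1>T$, then $R(T)\le T\le\mathcal E(T)$. So assume $n_1\le T$. Every stage then has $k\le n\le2T$, $\lambda\ge k$, and $\mathcal E(n)\le n$.

Call $\rho$ *admissible* if it is convex, its computed subgradients have norm at most $4\sigma$, and

$$\max\{1,\max_i\theta_i^\top z\}\le\rho(z)\le4\sigma\qquad\text{on }\mathbb B.$$

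The initial $\rho$ is admissible, and admissibility gives $z/\rho(z)\in\mathcal X$. In Lemmas 1, 2, and 4 we condition on the history before a stage and assume that its $\rho$ is admissible.

**Lemma 1.** *Each $f_t$ is convex, takes values in $[1,12\sigma]$, and has subgradients of norm at most $12\sigma$. Moreover, $f_t(z)\ge c_t(z/\rho(z))+2$ on $\mathbb B$, and $f_t(u)\le c_t(u)+2\rho(u)$ on $\mathcal X$.*

*Proof.* Let $x=z/\rho(z)$, let $g$ be the subgradient of $c_t$ at $x$, and put $\chi=c_t(x)-g^\top x+2$. Convexity and $c_t(0)=0$ give $\chi\in[0,2]$. The subgradient inequalities for $c_t$ and $\rho$ give, for every $z'\in\mathbb B$,

$$f_t(z')\ge g^\top z'+\chi\rho(z')\ge f_t(z)+(g+\chi\nabla\rho(z))^\top(z'-z).$$

This proves convexity and the subgradient bound. The other claims follow from $|c_t|\le1$, $1\le\rho\le4\sigma$, and $c_t(u/\rho(u))\le c_t(u)/\rho(u)$. ∎

**Lemma 2.** *With probability at least $1-\exp(-\ell)$, $\sum_tf_t(z_t)\le\mu+\mathcal E(n)$.*

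*Proof.* Every tilt satisfies $\|\phi\|\le\beta/\sqrt\lambda=9\sigma\ell\sqrt{d/k}$. Hence the tilted losses and their subgradients are bounded by $\Gamma$. There are at most $1+d\log_2(1+n)\le Cd\ell$ epochs, and the logarithm of the number of tilts is at most $Ck\ell$. The Hedge bound, Cauchy–Schwarz over the epochs, and Azuma's inequality give, with the stated probability,

$$\sum_t\big(f_t(z_t)-16\phi_t^\top z_t\big)\le\mu+C\Gamma\ell\sqrt{ndk}\le\mu+C\sigma\ell^2d\sqrt n.$$

Inside an epoch, $V\preceq V_{t-1}$ and $\det V_{t-1}\le2\det V$, so $V_{t-1}\preceq2V$. Since $z_t=\rho(z_t)x_t$, we get $\phi_t^\top z_t\le4\sqrt2\,\sigma\beta\|x_t\|_{V_{t-1}^{-1}}$. The elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011) states that $\sum_t\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+n)$. Therefore

$$\sum_t\phi_t^\top z_t\le C\sigma\beta\sqrt{dn\ell}\le C\sigma^2\ell^{3/2}d\sqrt{\lambda n/k}.$$

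It remains to note that $\sqrt n\le\sqrt{\lambda n/k}=k^{a-1/2}n^{1-a}$. ∎

The next lemma explains the distribution in (2).

**Lemma 3.** *Suppose $\mathrm E\xi=0$, $\mathrm E\xi^2\le\nu$, and $|\xi|\le M$. Let $Z=\pm2\min\{\sqrt{\nu/U},M\}$. Then $\mathrm EF(\xi)\le\mathrm EF(Z)$ for every convex $F$.*

*Proof.* Replacing $\nu$ by $\min\{\nu,M^2\}$ does not change $Z$, so assume $\nu\le M^2$. Since the means agree, it suffices to show $\mathrm E(\xi-s)_+\le\mathrm E(Z-s)_+$ for all $s$. The case $s<0$ follows from the case $s\ge0$ applied to $-\xi$.

For $0\le s<2M$ we have $\mathbb P(Z>s)=\frac12\min\{1,4\nu/s^2\}$. If $s\le\sqrt\nu$, then $\mathrm E(Z-s)_+\ge\sqrt\nu/2\ge\mathrm E\xi_+$. If $\sqrt\nu\le s\le M$, then

$$\mathrm E(Z-s)_+\ge\int_s^{2s}\frac{\nu}{2u^2}\,du=\frac\nu{4s}\ge\mathrm E(\xi-s)_+,$$

because $(\xi-s)_+\le\xi^2/(4s)$. The case $s>M$ is trivial. ∎

**Lemma 4.** *We always have $w\ge0$. In a completed stage, except with probability $384m\sigma\sqrt d\,n^4\exp(-\ell)$,*

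$$|(\bar\theta_i-\theta_i)^\top z|\le w(z)\qquad\text{for all }z\in\mathbb B,\ i\in[m].$$

*Proof.* For an epoch $e$, define the convex function

$$\Psi(\phi)=\max_{z\in\mathbb B}\sum_{t\in e}\big(16\phi^\top z-f_t(z)\big).$$

Let $\Psi^*$ be its maximum over the tilts of the epoch. The OGD bound gives $\Psi^*\le-\mu_e-1$. By (1), for each $z$ some net tilt satisfies $\phi^\top z\ge3\sigma\sqrt\lambda\|z\|_{V^{-1}}$. Hence

$$\Psi(\phi')\le\Psi^*\qquad\text{whenever }\|\phi'\|_V\le3\sigma\sqrt\lambda.\tag{3}$$

Taking $\phi'=0$ and summing over the epochs shows that $w\ge0$.

The decisions of a stage do not use its observations. Conditioning on the player's seed therefore fixes all decisions, epochs, tilts, and thresholds of the stage, while Assumption 3 remains valid. Write

$$\mathrm{clip}(y_s(i),\tau_s)=\theta_i^\top x_s+b_s+\xi_s,$$

where $b_s$ is the conditional bias and $\xi_s$ is a martingale difference. Then $\hat\theta_{e,i}-\theta_i=\phi'+\phi''$, where

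$$\phi'=V^{-1}\Big(\sum_sx_sb_s-\lambda\theta_i\Big),\qquad\phi''=V^{-1}\sum_sx_s\xi_s.$$

*The bias.* Since $\tau=\sigma(n/k)^{1/p}$,

$$|b_s|\le\sigma^p\tau_s^{-\epsilon}\le\sigma(k/n)^a\max\{1,\sqrt{n/d}\,\|x_s\|_{V^{-1}}\}.$$

As $\sum_s\|x_s\|_{V^{-1}}^2\le d$, we obtain $\sum_sb_s^2\le2\sigma^2\lambda$. Thus $\|\phi'\|_V\le(\sqrt2+1)\sigma\sqrt\lambda$, and (3) applies to $\pm\phi'$.

*The random error.* We have $|\xi_s|\le2\tau_s$, and the conditional variance of $\xi_s$ is at most $\sigma^p\tau^{2-p}=\nu$. Let $\phi^\circ$ be a further independent draw from (2), without the replacement by $0$. Apply Lemma 3 conditionally to replace $\xi_s$ by $Z_s$, from the last index to the first. This gives

$$\mathrm E\big(\Psi(\pm\phi'')-\Psi^*\big)_+\le\mathrm E\big(\Psi(\phi^\circ)-\Psi^*\big)_+.\tag{4}$$

We now average over the seed as well, counting both sides as zero if epoch $e$ does not occur.

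The vectors $V^{-1/2}x_sZ_s$ have norm at most $M'=4\sqrt{\nu d}$. Since $\mathrm EZ_s^2\le4\nu(1+\log 4n)\le4\nu\ell$, their second moments sum to at most $S=4\nu d\ell$. By Bernstein's inequality in Hilbert space (Pinelis 1994), the norm of their sum exceeds $\sqrt{2S\ell}+2M'\ell/3\le\beta$ with probability at most $2\exp(-\ell)$. So this bounds the probability that step 3 would replace $\phi^\circ$.

At the start of the epoch, $\Psi$ is one of at most $n$ fixed functions, one for each possible epoch length. This is where we use that the losses are fixed in advance. By exchangeability, one more simulated tilt strictly beats all the others on a given function with probability at most $\exp(-\ell)$. Hence

$$\mathbb P(\Psi(\phi^\circ)>\Psi^*)\le3n\exp(-\ell).$$

Also $\Psi(\phi^\circ)-\Psi^*\le\Psi(\phi^\circ)-\Psi(0)\le16n\|\phi^\circ\|\le64n^2\sigma\sqrt d$. By (4) and Markov's inequality, for each sign,

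$$\mathbb P\big(\Psi(\pm\phi'')>\Psi^*+1\big)\le192n^3\sigma\sqrt d\exp(-\ell).$$

Take a union bound over the two signs, the $m$ constraints, and the at most $n$ epochs. Outside the resulting event, $\Psi(\pm\phi')$ and $\Psi(\pm\phi'')$ are all at most $-\mu_e$, so

$$16n_e\,|(\hat\theta_{e,i}-\theta_i)^\top z|\le2\Big(\sum_{t\in e}f_t(z)-\mu_e\Big).$$

Summing over $e$ proves the lemma. ∎

We now finish the proof. By the choice of $\ell$, the failure probabilities in Lemmas 2 and 4 sum to at most $\delta$ over all stages. Assume that no failure occurs.

In a completed stage, Lemmas 1 and 2 give $\mu\ge n-\mathcal E(n)\ge0$. Thus $w$ and its subgradients are bounded by $1.5\sigma$, and Lemma 4 gives $\|\bar\theta_i\|\le2.5\sigma$. Together with Lemma 4, this shows that $\rho^+$ is admissible. By induction, all decisions and queries lie in $\mathcal X$.

Fix $u\in\mathcal X$ and index the stages by $j$. By Lemmas 1 and 2, the regret against $u$ in stage $j$, complete or not, is at most

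$$\mathcal E(n_j)-8n_jw_j(u)+2n_j(\rho_j(u)-1).$$

For $j\ge2$, Lemma 4 gives $\rho_j(u)-1\le2w_{j-1}(u)$, so the last term is at most $8n_{j-1}w_{j-1}(u)$. The sum telescopes, and since $w\ge0$,

$$R(T)\le\sum_j\mathcal E(n_j)+2\sigma n_1\le C\sigma\mathcal E(T).$$

Here $n_1\le\mathcal E(T)+1$ by the minimality of $n_1$.

Finally, evaluating $f_t$ and a subgradient at one point requires one query to each loss of the earlier stages and one to $c_t$. The total is at most $T^2(d5^k+\lceil\exp(\ell)\rceil)$ queries. For $k=1$, the net consists of the signed coordinate vectors, and every step uses polynomially many operations. ∎

### Proof of Theorem 2

Both lower bounds use the following template. Let $D=d-1$ and write $x=(s,z)\in\mathbb R\times\mathbb R^D$. Take a vector $v$ with $\|v\|\le1/2$, a number $\Delta\in(0,1]$, and a compact convex set $K$ containing $0$ and $v$. The constraint and the loss are

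$$2s-\Delta v^\top z\le1,\qquad c(x)=\tfrac12\big(-s+\mathrm{dist}(z,K)\big).\tag{5}$$

Assumption 1 holds and $\|\theta\|\le3$. So the instance is basic whenever the noise is conditionally centered with $L_p$ norm at most $5$. The point $((1+\Delta\|v\|^2)/2,\,v)$ is safe. Hence every safe $x$ satisfies

$$c(x)-\min_{\mathcal X}c\ge\tfrac\Delta4\big(\|v\|^2-v^\top z\big)+\tfrac12\mathrm{dist}(z,K).\tag{6}$$

**Lemma 5.** *Let $K_0\subseteq r\mathbb B$ with $r\le\|v\|^2$. Let $t^*$ be the first round $t$ with $\sum_{t'\le t}\mathrm{dist}(z_{t'},K_0)>\Delta T$, or $T$ if there is none. If the run is safe and*

$$\mathrm{dist}(z_t,K)\ge\mathrm{dist}(z_t,K_0)-\Delta\|v\|^2/8\qquad\text{for all }t\le t^*,$$

*then $R(T)\ge\Delta\|v\|^2T/16$.*

*Proof.* We have $v^\top z\le(r+\mathrm{dist}(z,K_0))/2$. By (6), each round $t\le t^*$ contributes at least $\Delta\|v\|^2/16+\frac38\mathrm{dist}(z_t,K_0)$ to the regret. Later rounds contribute nonnegative amounts. Either case in the definition of $t^*$ gives the claim. ∎

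**The instance.** Changing $k$ by a constant factor, set

$$k=\min\{\lceil\log(40(Q+T))\rceil,\ \lfloor D/5000\rfloor\},\qquad \ell_0=\log(40T)\le k.$$

Let $\kappa^2=1/(8D)$, $v\sim N(0,\kappa^2I)$, $r=6\kappa\sqrt k\le1/32$, and

$$\Delta=\frac{(k/(40T))^a}{50r\kappa\sqrt{2\ell_0}}.$$

Then $\Delta T$ has the order claimed in the theorem. Since $T\ge d^{1/a^2}$ and $a\le1/2$,

$$2\Delta\le D^{1-1/a}\le D^{-1/(2a)}\le(2r)^{1/a}.\tag{7}$$

In *case I*, the first term attains the minimum defining $k$. We take $K_0=r\mathbb B$ and $K=\mathrm{conv}(K_0\cup\{v\})$. In *case II*, it does not. Then $r\ge1/50$, and we take $K=\mathbb B$ and $t^*=T$, so the loss does not depend on $v$.

Call $z$ *blind* if $z=0$ or $v^\top z<r\|z\|$. In case I, $\mathrm{dist}(\cdot,K)=\mathrm{dist}(\cdot,K_0)$ near every blind point. The oracle returns the subgradient of least norm, so its answer at a blind point does not depend on $v$.

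**The noise.** In round $t$, toss a coin $I_t\in\{0,1\}$ with mean $\pi_t=(\Delta\kappa\sqrt{2\ell_0}\|z_t\|)^{1/a}$. Let $P$ be the projection onto the span of the earlier $z_{t'}$ with $I_{t'}=1$. With $0/0=0$, set

$$y_t=2s_t-\Delta\Big(v^\top Pz_t+\frac{I_t}{\pi_t}\,v^\top(z_t-Pz_t)\Big).\tag{8}$$

If $|v^\top(z_t-Pz_t)|>\kappa\sqrt{2\ell_0}\|z_t\|$, return the noiseless value instead. The noise is centered. Since $\|I_t/\pi_t\|_{L_p}=\pi_t^{-a}$, its $L_p$ norm is at most $2$.

**An idealized run.** Consider the run that always uses (8) and, in case I, answers queries as if $K=K_0$. It depends on $v$ only through adaptively chosen linear measurements. Given its past, $v-Pv$ is therefore centered Gaussian with covariance at most $\kappa^2I$. Each of the following events fails with probability at most $1/20$.

1. $\|v\|^2\in[1/16,1/4]$, by Chebyshev's inequality.
2. Every decision has $|v^\top(z-Pz)|\le\kappa\sqrt{2\ell_0}\|z\|$, by the Gaussian tail bound.
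3. In case I, every query has $|v^\top(z-Pz)|\le\kappa\sqrt{2k}\|z\|$, for the same reason.
4. $\|Pv\|^2\le20k\kappa^2$ as long as $P$ has rank at most $k$, by Markov's inequality.
5. At most $k$ coins succeed before round $t^*$.

To justify the last item, note that $\|z\|^{1/a}\le(2r)^{1/a}+2\,\mathrm{dist}(z,r\mathbb B)$ on $\mathbb B$. Using (7) in case I and $\|z_t\|\le50r$ in case II, we get $\sum_{t<t^*}\|z_t\|^{1/a}\le2T(50r)^{1/a}$. Hence $\sum_{t<t^*}\pi_t\le k/20$, and Markov's inequality applies.

Since $\sqrt{20}+\sqrt2<6$, on these five events all decisions through round $t^*$ are blind. In case I, so are all queries made before the last of those decisions. The real and idealized runs therefore make the same decisions through round $t^*$.

If the real run is safe, then $R(T)\ge\Delta T/256$, by Lemma 5 in case I and by (6) in case II. The five events hold together with probability at least $3/4$. So some fixed $v$ satisfying the first event has the required property. ∎

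### Proof of Theorem 3

We reduce from satisfiability. The set $K$ in (5) will have long spikes that encode satisfying assignments. List decoding makes the loss easy to evaluate although the spikes are hard to find. Moment matching lets the reduction simulate the observations without knowing a spike.

**Parameters.** We may assume that $\eta$ is rational and at most $(1-\epsilon)/2$. Constants may now depend on $\epsilon$, $\eta$, and $A$. For a power of two $n$, let

$$b=\lceil n^{1-2a}\rceil,\quad D=nb,\quad d=D+1,\quad \Lambda=\lceil D^{\eta/5}\rceil,\quad \Delta=D\,b^{-1/2}\Lambda^{-4}T^{-a}.$$

Given a formula with $N$ variables, choose a sufficiently large $n=\mathrm{poly}(N)$ with $\Lambda\ge N$. Since $b=\Theta(D^{(1-\epsilon)/2})$, we have $\Lambda=o(\sqrt b)$ and

$$\Delta T=\Theta\big(d^{(3+\epsilon)/4-4\eta/5}\,T^{1-a}\big).\tag{9}$$

Fix an even integer $j$ with $\Lambda^j\ge T^2$, and then an odd integer $q\ge j$ with $\Lambda^{(q+1)/2}\ge D^{j+2}$. Both can be chosen independently of $n$. We view $\mathbb R^D$ as $n$ blocks of dimension $b$, indexed by the field $\mathbb F_n$.

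**The spikes.** The vector of the first $4q$ moments of $N(0,1)$ is integral. It lies in the interior of the convex hull of the curve $(x,\dots,x^{4q})$, because a nonzero nonnegative polynomial has positive Gaussian mean. So some law with finitely many rational values and rational probabilities has these moments. Let the integer $J$ bound its values.

Take a $4q$-wise independent vector in $\mathbb R^b$ with these marginals and with support $W$ of size $b^{O(1)}$. The standard polynomial construction provides one (Alon, Babai, and Itai 1986), applied once for each prime factor, with multiplicity, of the common denominator of the probabilities.

For each $\alpha\in\mathbb F_n$, multiply $W$ coordinatewise by an independent random sign vector, and call the result $W_\alpha$. Each $W_\alpha$ carries a law with the moments of $N(0,I_b)$ up to order $4q$.

Identify an assignment with the polynomial $\psi$ over $\mathbb F_n$, of degree less than $N$, whose coefficients are its bits. Let $\kappa=1/(2J\sqrt D)$ and define

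$$K_0=\kappa\Lambda\Big(\{z:\max_i\|z_i\|\le1\}+\sqrt b\,\mathbb B\Big),\qquad K=\mathrm{conv}\Big(K_0\cup\bigcup_{\psi\text{ satisfying}}\kappa\prod_{i\in\mathbb F_n}W_{\psi(i)}\Big).$$

Then $K_0\subseteq r\mathbb B$ for $r=2\kappa\Lambda\sqrt n=o(1)$, and every spike has norm at most $1/2$.

**Lemma 6.** *From the formula and the signs one can write, in polynomial time, a polynomial-time program for the loss (5). The program is correct with probability $1-o(1)$ over the signs, and it is always correct if the formula is unsatisfiable.*

*Proof.* Fix $l$ distinct symbols and $l$ points of $W$, and add up the corresponding sign-flipped points. The inner product of this sum with a fixed unit vector is sub-Gaussian with variance proxy $J^2l$. Take a union bound over $l$, the at most $(n|W|)^l$ choices, and a $\frac12$-net of size $5^b$. With probability $1-o(1)$, every such sum has norm at most $C(\sqrt{lb}+l\sqrt{\log n})$. Assume this event.

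Given a nonzero direction $w\in\mathbb R^D$, let $H_{i,\alpha}=\max_{u\in W_\alpha}u^\top w_i$. For each block $i$, the $l$-th largest $H_{i,\alpha}$ is then at most $C(\sqrt{b/l}+\sqrt{\log n})\|w_i\|$. So the weights $h_{i,\alpha}=(H_{i,\alpha}-C\sqrt{\log n}\,\|w_i\|)_+$ satisfy

$$\sum_{i,\alpha}h_{i,\alpha}^2\le M^2,\qquad M:=C\sqrt{b(1+\log n)}\,\|w\|.$$

We use weighted Reed–Solomon decoding (Guruswami and Sudan 1999; Koetter and Vardy 2003). Given integers $0\le m_{i,\alpha}\le n$, it lists in $\mathrm{poly}(n)$ time all $\psi$ of degree less than $N$ with

$$\sum_im_{i,\psi(i)}>\Big(2N\sum_{i,\alpha}m_{i,\alpha}^2\Big)^{1/2}.$$

Choose nonnegative integers with $nh_{i,\alpha}/M-2\le m_{i,\alpha}\le nh_{i,\alpha}/M$. Every unlisted $\psi$ then has $\sum_ih_{i,\psi(i)}\le(\sqrt{2N}+2)M$. As $N\le\Lambda$ and $n$ is large,

$$\kappa\sum_iH_{i,\psi(i)}\le\kappa\Lambda\Big(\sum_i\|w_i\|+\sqrt b\,\|w\|\Big)=\max_{z\in K_0}w^\top z.$$

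To maximize $w^\top z$ over $K$, it thus suffices to examine $K_0$ and the listed $\psi$ that satisfy the formula. This takes polynomial time. For an unsatisfiable formula the procedure is correct for all signs, since $K=K_0$.

The body $K$ lies in $\mathbb B$ and contains a ball of inverse polynomial radius around $0$. For such a body, polynomial-time linear optimization yields polynomial-time convex minimization to any accuracy (Grötschel, Lovász, and Schrijver 1988, Chapter 4). We can therefore approximate the projection onto $K$, and with it the value and a subgradient of (5). ∎

The next lemma shows that weak measurements cannot distinguish a random spike from a Gaussian vector. Call a law of $\bar v\in\mathbb R^D$ *matched* if its blocks are independent and have the moments of $N(0,I_b)$ up to order $4q$.

**Lemma 7.** *An observer with a private seed makes $k$ adaptive measurements $o_l=\bar v^\top u_l+g_l$, where the $g_l$ are independent $N(0,1)$. Suppose that every block of every $u_l$ has norm at most $\xi/\sqrt k$, where $\xi\le1$. Let $\mathcal T$ consist of the seed and the outcomes. Suppose that $F(\bar v,\mathcal T)$ is a polynomial of degree at most $j$ in $\bar v$ and that $|F|\le(D+\|\bar v\|)^j$. Then the means of $F$ under any two matched laws differ by at most $CnD^j\xi^{(q+1)/2}$.*

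*Proof.* We change the law of one block at a time, say block $i$. Let $\mathrm E_0$ refer to the experiment in which the measurements treat block $i$ as zero. In that experiment, $\bar v_i$ is independent of the other blocks and $\mathcal T$. The true experiment has density $\exp(Y)$ with respect to it, where

$$Y=X-\frac S2,\qquad X=\sum_lg_l\,\bar v_i^\top u_{l,i},\qquad S=\sum_l(\bar v_i^\top u_{l,i})^2.$$

Here $g_l$ is $o_l$ minus the contribution of the other blocks. Under $\mathrm E_0$, moment matching gives $\|\bar v_i^\top u_{l,i}\|_{L_{4q}}\le C\xi/\sqrt k$. The inequalities of Minkowski and Burkholder then give

$$\|S\|_{L_{2q}}\le C\xi^2,\qquad\|X\|_{L_{4q}}\le C\xi.\tag{10}$$

Let $P_q$ be the Taylor polynomial of degree $q$ of the exponential. Because $q$ is odd, the remainder $G=\exp(Y)-P_q(Y)$ is nonnegative.

Given $\bar v$, the variable $S$ is bounded, and $\exp(\zeta X-\zeta^2S/2)$ has mean one for every real $\zeta$. So its Taylor coefficients of orders $1,\dots,q$ in $\zeta$ have mean zero. These are also the corresponding coefficients of $P_q(\zeta X-\zeta^2S/2)$. The higher coefficients of the latter are combinations of monomials $X^lS^{l'}$ with $q<l+2l'\le2q$. Setting $\zeta=1$ and using (10), we obtain

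$$\mathrm E_0G=1-\mathrm E_0P_q(Y)\le C\xi^{q+1},\qquad \mathrm E_0P_q(Y)^2\le C.$$

The marginal law of $\bar v$ is the same in both experiments, and $\mathrm E(D+\|\bar v\|)^{4j}\le CD^{4j}$. By Cauchy–Schwarz,

$$|\mathrm E_0FG|\le(\mathrm E_0G)^{1/2}\Big(\mathrm E_0F^2\big(\exp(Y)+|P_q(Y)|\big)\Big)^{1/2}\le CD^j\xi^{(q+1)/2}.$$

The true mean of $F$ is $\mathrm E_0FP_q(Y)+\mathrm E_0FG$. The first term is the mean of a polynomial of degree at most $3q$ in $\bar v_i$, so it is the same under both laws of that block. Summing over the $n$ blocks proves the lemma. ∎

**The noise.** Suppose that $\psi$ satisfies the formula. Draw $\bar v$ from the matched law on $\prod_iW_{\psi(i)}$, which we call the *planted* law, and use $v=\kappa\bar v$ in (5).

Split each decision as $z_t=z_t'+z_t''$, where $z_t'$ keeps the blocks of norm at most $2\kappa\Lambda$. Then $\|z_t'\|\le r$. The norm of each remaining block is at most twice its distance from the ball of radius $\kappa\Lambda$, so

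$$\|z_t''\|\le2\kappa\Lambda\sqrt b+2\,\mathrm{dist}(z_t,K_0).\tag{11}$$

Toss independent coins $I_t'$ and $I_t''$ with means

$$\pi'=(\Delta\kappa\Lambda r)^{1/a},\qquad\pi_t''=(\Delta\kappa\Lambda\|z_t''\|)^{1/a}.$$

When $I_t'=1$, the environment records the measurement $o_t=\bar v^\top u_t+g_t$ with $u_t=z_t'/r$. From the earlier records it computes $(I+\sum uu^\top)^{-1}\sum uo$, the posterior mean under a standard Gaussian prior. Let $\hat v_t$ be the projection of this vector onto $D\mathbb B$. Set

$$y_t=2s_t-\Delta\kappa\Big(\hat v_t^\top z_t+\frac{I_t'}{\pi'}\,r\,(o_t-\hat v_t^\top u_t)+\frac{I_t''}{\pi_t''}(\bar v-\hat v_t)^\top z_t''\Big),\tag{12}$$

provided that

$$|(\bar v-\hat v_t)^\top u_t|\le\Lambda\qquad\text{and}\qquad|(\bar v-\hat v_t)^\top z_t''|\le\Lambda\|z_t''\|.\tag{13}$$

Otherwise use the noiseless value. Finally, round the result without bias to an adjacent integer.

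The noise is centered. Under (13), the two coin terms have $L_p$ norms at most $2$ and $1$, and $\Delta\kappa|(\bar v-\hat v_t)^\top z_t|\le1$. Rounding adds at most $1$. So every planted $\bar v$ gives a basic instance.

**The reduction.** Let $k=\lfloor n/\Lambda^2\rfloor$ and $\iota=\Delta/(64J^2)$. The *simulation* runs the player, within its time bound, on the program of Lemma 6. It always answers with the rounded value of (12), but omits the last term and ignores successes of $I_t'$ after the first $k$. In each round it computes

$$\mathrm{dist}(z_t,K_0)-\mathrm{dist}(z_t,K)$$

to accuracy $\iota/4$. It *accepts* if the result ever exceeds $\iota/2$.

The reduction runs the simulation with $\bar v\sim N(0,I_D)$. This needs no satisfying assignment and takes polynomial time. Working with polynomially many bits changes the acceptance probability by $o(1)$. If the formula is unsatisfiable, then $K=K_0$ and the reduction never accepts.

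Now let the formula be satisfiable, and fix signs for which the program is correct. The simulation accesses $\bar v$ only through at most $k$ measurements whose blocks have norm at most $1/\sqrt n$. After padding with zero measurements, Lemma 7 applies with $\xi=1/\Lambda$. Its error is $o(1)$ by the choice of $q$.

We claim that under the planted law, the simulation and the real game make the same decisions through round $t^*$ with probability $1-o(1)$. Couple their randomness. They can separate in three ways, which we bound along the simulation.

*Failure of (13).* Let $u$ be $u_t$, or the unit vector along $z_t''$, and put $F=((\bar v-\hat v_t)^\top u)^j$. Under the Gaussian law, the posterior covariance is at most $I$. By Jensen's inequality, the projection onto $D\mathbb B$ moves the posterior mean by a vector whose $j$-th moment is at most $\mathrm E(\|\bar v\|-D)_+^j\le C$. Hence $\mathrm EF\le C$. Lemma 7 transfers this bound to the planted law. So (13) fails in some round with probability at most $CT\Lambda^{-j}=o(1)$.

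*Too many measurements.* Since $4\kappa^2D\le1$ and $\sqrt{n/b}\le n^a$, we have $T\pi'\le n\Lambda^{-4}=o(k)$. So more than $k$ successes occur with probability $o(1)$.

*A success of $I_t''$.* Let $r''=4\kappa\Lambda\sqrt b$. By (11) and $\|z_t''\|\le1$,

$$\|z_t''\|^{1/a}\le(r'')^{1/a}+4\,\mathrm{dist}(z_t,K_0).$$

As $T\ge d^{1/a^2}$, we have $4\Delta\le D^{-1/(2a)}\le(r'')^{1/a}$. The definition of $t^*$ now gives

$$\sum_{t<t^*}\pi_t''\le2T(\Delta\kappa\Lambda r'')^{1/a}\le2\Lambda^{-4}=o(1).$$

This proves the claim.

By Chebyshev's inequality, $\|v\|^2\ge1/(8J^2)\ge r$ with probability $1-o(1)$. If, in addition, the simulation does not accept and the real run is safe, Lemma 5 gives $R(T)\ge\Delta T/(128J^2)$. By (9), this exceeds the assumed regret bound for large $n$.

The player is safe and meets that bound with probability at least $1/2$. So the simulation accepts with probability at least $1/2-o(1)$ under the planted law. Applying Lemma 7 to the indicator of acceptance gives the same conclusion under the Gaussian law. Thus satisfiability is in $\mathsf{RP}$. ∎

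## Conclusion and Future Work

For SOCO with losses fixed in advance and history-dependent heavy-tailed noise, we determined the trade-off between queries and regret up to logarithms, in the stated ranges of $T$ and $Q$. With bounded variance, polynomial computation attains the minimax regret. With a bounded moment of any rational order between one and two, it cannot unless $\mathsf{NP}=\mathsf{RP}$.

Our NP-hardness exponent $(3+\epsilon)/4$ falls short of the exponent $1$ proved in the query model, and we do not know whether this gap can be closed. We also leave open whether the hardness persists for noise that ignores the history, and whether Theorem 1 extends to adaptively chosen losses.
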